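# Attraction Basins of Jarratt-Like and Other Rational Iterations: Bounds Independent of the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stability of a higher order iteration is usually judged from its basins of attraction on a few test polynomials. We prove bounds that hold for all complex polynomials in one variable with zeros in the closed unit disc. Consider an affinely covariant rational multipoint method that acts on $z^m$ as multiplication by $\lambda_m$ and on $e^z$ as translation by $-\tau$, where $|\lambda_1|<1$, $0<|\lambda_m|<1$ for $m\ge2$, and $\operatorname{Re}\tau>0$. We show that it converges from a fixed positive proportion of the disc $|z|<2$, with the residual decaying at a fixed geometric rate. Neither constant depends on the degree. The result covers the methods of Halley, Chebyshev and Jarratt and three known sixth order Jarratt-like methods. For each $\varepsilon>0$ we also construct a sixth order Jarratt-like method which, for every such polynomial, converges from the whole annulus $1<|z|<2$ apart from a set of area at most $\varepsilon$. The constants come from compactness arguments and are not computed.

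**Keywords:** Jarratt-like methods; basins of attraction; global convergence; complex polynomials; hyperbolic metric

**MSC:** 65H04; 65H05; 37F10; 30C15

## 1. Introduction

Consider the problem of approximating a solution $\delta$ of

$$H(x)=0,\tag{1}$$

where $H$ is a Fréchet-differentiable map between Banach spaces. Jarratt [1] raised the order of Newton's method to four with one more derivative value, and Alzahrani et al. [2] gave a sixth order family based on this idea. Sharma, Kumar and Argyros [3] studied three of its members. For scalar equations these read

$$\begin{cases}y_n=x_n-\frac23H(x_n)/H'(x_n),\\ z_n=x_n-W\,H(x_n)/H'(x_n),\\ x_{n+1}=z_n-(6s-2)H(z_n)/H'(x_n),\end{cases}\tag{2}$$

where $t=H'(y_n)/H'(x_n)-1$, $s=1/(2+t)$, and

- **Method-I:** $W=12s^2-9s+\frac52$;
- **Method-II:** $W=9s+\frac3{2s}-\frac{13}2$;
- **Method-III:** $W=\frac{4+3t}{4+6t}$.

The paper [3] gives local convergence radii and then compares the methods by drawing their basins for four polynomials. Neither approach tells us whether a starting point chosen without knowledge of the solution is likely to succeed.

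As a motivating example, Newton's method for $z^3-2z+2$ has the attracting cycle $0\mapsto1\mapsto0$. McMullen [4] showed that no rational iteration is generally convergent in degree four or more. A polynomial of high degree can have many such traps, and one may fear that together they capture nearly every starting point.

Let $\mathcal P$ be the set of nonconstant polynomials with all zeros in $|z|\le1$. Smale [5] asked for a lower bound on the proportion of $|z|<2$ from which Newton's method converges for $P\in\mathcal P$. Friedman [6] obtained $d^{-cd^2\log d}$ in degree $d$. In [7] he proved that a wide class of one-point methods has a positive bound depending on $d$.

For Newton's method, the estimates of Sutherland [8], Manning [9] and Hubbard, Schleicher and Sutherland [10] are much stronger. A bound independent of $d$ can be extracted from this theory, and iteration counts are given in [11]. The theory rests on the fact that Newton's immediate basins are simply connected and unbounded. Unboundedness already fails for Halley's method [12]. Path-lifting algorithms [5,13,14] also have good global bounds, but they carry an auxiliary target value and are not iterations of a single map.

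We prove two results.

- Every *admissible* method converges from a proportion of $|z|<2$ that is bounded below over all of $\mathcal P$. From these points it reaches accuracy $\eta\le1/2$ in $O(d\log(1/\eta))$ steps (Theorem 1). Admissibility is the condition on $z^m$ and $e^z$ given in the abstract, and it is necessary apart from borderline cases.
- With suitable rational weights in the last two steps of (2), the proportion of good points in $1<|z|<2$ is as close to one as desired, for all of $\mathcal P$ at once (Theorem 2). The order and the number of evaluations are unchanged.

To our knowledge, no bound independent of the degree has been published for the higher order methods named above.

Section 2 contains the local analysis of polynomials. The theorems on basins are proved in Section 3. Examples follow in Section 4 and conclusions in Section 5.

## 2. Local Analysis

We write $U(a,r)$ for an open disc and $|Y|$ for Euclidean area. Functions converge locally uniformly. Constants $c,C>0$ may change from line to line and never depend on the polynomial or its degree.

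### 2.1. Charts and Models

Let $P$ be a polynomial of degree $d\ge1$, and put $u=P/P'$ and $X=\{PP'\ne0\}$. A *critical point* is a zero of $P'$ that is not a zero of $P$. The *flat metric* is $|dz|/|u(z)|$, and $\mu$ is its area measure.

For $z\in X$ define $\varphi_z$ by

$$P(\varphi_z(w))=e^wP(z),\qquad\varphi_z(0)=z.$$

Let $U(0,\rho(z))$ be the largest disc to which $\varphi_z$ extends. This map is a local isometry onto the flat metric, and it continues along each ray until it meets a critical point. Thus $\rho(z)\le\infty$ is the flat distance from $z$ to the critical points. We normalize by

$$P_z(\zeta)=\frac{P(z+u(z)\zeta)}{P(z)},\qquad\psi_z=\frac{\varphi_z-z}{u(z)},$$

so that $P_z(\psi_z(w))=e^w$.

**Lemma 1.**

*(a) There is $m\in\{1,2,\dots,\infty\}$ such that $\varphi_z(w)=\varphi_z(w')$ exactly when $w-w'\in2\pi im\mathbb Z$. For $m=\infty$ this means that $\varphi_z$ is injective.*

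*(b) We have $(\log u\circ\varphi_z)'=\varphi_z''/\varphi_z'=u'\circ\varphi_z$ and $|u'(z)|\le4/\min\{\rho(z),\pi\}$.*

*(c) We have $\mu\{a\le\rho\le b\}\le2\pi d(b^2-a^2)$, and hence $\int_{\rho\ge a}\rho^{-3}d\mu\le4\pi d/a$.*

**Proof.** If $\varphi_z(w)=\varphi_z(w')$, then $w-w'=2\pi ij$ for an integer $j$. By uniqueness of lifts, $\varphi_z(\cdot+2\pi ij)=\varphi_z$ wherever both are defined. Since the disc is convex, the least positive such $j$ divides the others. This proves (a).

Part (b) follows from $\varphi_z'=u\circ\varphi_z$, part (a) and Bieberbach's inequality.

For (c), each $z$ with $\rho(z)<\infty$ is joined to a critical point by a straight segment of length $\rho(z)$. A critical point of multiplicity $n$ has total angle $2\pi(n+1)$, and $\sum(n+1)\le2d$. Now use polar coordinates. The same count is used in [14]. $\square$

Put $e_m(\zeta)=(1+\zeta/m)^m$ and $e_\infty(\zeta)=e^\zeta$. These functions form a compact family.

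**Lemma 2.** *Every sequence of pairs $(P,z)$ with $\rho(z)\to\infty$ has a subsequence along which $P_z\to e_m$ and $\psi_z\to m(e^{w/m}-1)$ for some $m\le\infty$. For $m=\infty$ the second limit is $w$.*

**Proof.** By Lemma 1(b), we may assume that $\psi_z$ tends to an entire function $\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. If the periods in Lemma 1(a) tend to infinity, then $\psi$ is injective, so $\psi(w)=w$.

Otherwise we may take the period constant. Then $\psi$ is an injective function of $e^{w/m}\in\mathbb C\setminus\{0\}$, so it equals $m(e^{w/m}-1)$ or $m(1-e^{-w/m})$. In the latter case the polynomials $P_z$ would tend to $(1-\zeta/m)^{-m}$ on a circle around $m$, contrary to the argument principle.

Thus $P_z\to e_m$ on $\psi(\mathbb C)$, and hence on $\mathbb C$ by the maximum principle. $\square$

### 2.2. Compactness near the Critical Points

We need the following result of Benjamini and Schramm [15, Lemma 2.3]. For a finite set $Z\subset\mathbb C$ and $x\in Z$, let $\iota_x$ be the distance from $x$ to $Z\setminus\{x\}$.

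> For $0<\theta<1$ and $n\ge2$, all but $c(\theta)\#Z/n$ points $x\in Z$ have the following property: some disc of radius $\theta\iota_x$ contains all but at most $n$ points of $Z\cap U(x,\iota_x/\theta)$.

**Lemma 3.** *Given $0<r\le1\le L$ and $\varepsilon>0$, there are a constant $C$ and a compact family $\mathcal K$ of entire functions such that the following hold for every $P$.*

*(a) If $\mathcal N\subset\{r\le\rho\le L\}$ is $r/4$-separated in the flat metric, then $\#\mathcal N\le Cd$, and $P_x\in\mathcal K$ for all but $\varepsilon d$ points $x\in\mathcal N$.*

*(b) $\mu\{z:r\le\rho(z)\le L,\ P_z\notin\mathcal K\}\le\varepsilon d$.*

**Proof.** The flat discs of radius $r/8$ around $\mathcal N$ are embedded and disjoint, so Lemma 1(c) bounds $\#\mathcal N$.

Let $Z$ consist of $\mathcal N$, the zeros of $PP'$, and the solutions of $u'=\pm16/r$. Then $\#Z\le Cd$. For $x\in\mathcal N$, Lemma 1(b) shows that the flat disc of radius $r/4$ around $x$ contains no other point of $Z$. Work in the coordinate $\zeta$ of $P_x$, in which $u(0)=1$. By Koebe's theorem this disc contains $U(0,r/16)$. There we have $|u'|\le8/r$ and $|u-1|\le1/2$.

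Fix an integer $A\ge1$. Apply the quoted result with $\theta=r/(32(A+1))$ and $n$ large. For all but $2^{-A}\varepsilon d$ points $x$, the set $Z\cap U(0,A+1)$ is covered by $n$ points and one disc of radius $r/32$. This is trivial if $\iota_x\ge A+1$, and otherwise it follows from $\iota_x\ge r/16$.

We claim that the corresponding functions $P_x$ are uniformly bounded on $U(0,A)$. Take any sequence of them, and pass to a subsequence along which the $n$ points and the disc converge. Removing their limits from $U(0,A+1)$ leaves a domain $G$. It meets $U(0,r/16)$ and contains a circle $|\zeta|=A'>A$.

On each compact subset of $G$, the functions $u'$ eventually omit $\infty$ and $\pm16/r$. By Montel's theorem and the bounds near $0$, the functions $u'$ and $u$ are locally bounded on $G$. Since $u$ has no zeros there, Hurwitz's theorem shows that $1/u$ is locally bounded too. Integration bounds $P_x$ on the circle, and the maximum principle proves the claim. Letting $A$ vary proves (a).

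For (b), take $\mathcal N$ maximal. Every $z$ in question is $\varphi_x(w)$ with $x\in\mathcal N$ and $|w|\le r/4$. Then $P_z(\zeta)=e^{-w}P_x(\psi_x(w)+\psi_x'(w)\zeta)$, with bounded coefficients. Each exceptional $x$ accounts for area less than one, so it suffices to enlarge $\mathcal K$. $\square$

**Lemma 4.** *Given $L,\varepsilon>0$, there is $A$ such that, for every $P$,*

$$\mu\{z:\rho(z)<L,\ \operatorname{dist}(z,P^{-1}(0))>A|u(z)|\}\le\varepsilon d.$$

**Proof.** We may take $L$ to be an integer. Both inequalities persist under small perturbations of $P$. By Fatou's lemma we may therefore assume that zeros and critical points are simple, and that the critical values have distinct moduli and distinct arguments.

Let $T_wz$ be the continuation of $\varphi_z$ along $[0,w]$. The map $T_w$ is defined almost everywhere, has inverse $T_{-w}$ and preserves $\mu$. For integers $|j|\le L$, put

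$$a_j=T_{ij}T_Lz,\qquad b_j=T_{-2L-1}a_j.$$

If a path $z\to T_Lz\to a_j\to b_j$ meets $\{\rho<r\}$, where $r\le1$, then it spends length at least $r$ in $\{\rho<2r\}$. By Fubini's theorem and Lemma 1(c), this happens for a set of $z$ of flat area at most $C(L)rd$. Choose $r$ so that this is at most $\varepsilon d/2$, and discard these $z$. For the others, Lemma 1(b) gives

$$|b_j-z|+|u(b_j)|\le C|u(z)|.\tag{3}$$

Move the segment from $a_{-L}$ to $a_L$ by $T_{-x}$, $0\le x\le2L$. If it met no critical point, $\varphi_z$ would extend to a square containing $U(0,L)$. Hence, when $\rho(z)<L$, some unit piece $[a_j,a_{j+1}]$ meets a critical point. Let $\xi$ be the first one that this piece meets.

In a suitable coordinate $s$ near $\xi$, we have $\log P=\log P(\xi)+s^2$. By the maximum principle, the two sectors $\operatorname{Re}s^2<0$ belong to different components $G_1,G_2$ of $\{|P|<|P(\xi)|\}$. The two parts of the piece border different sectors. Thus we may take $b_j\in G_1$ and $b_{j+1}\in G_2$, and $|P|\le|P(\xi)|/e$ at both points.

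The mergers of components of sublevel sets form a binary tree with $d$ leaves. So there are at most $d/n$ critical points for which both $G_1$ and $G_2$ contain more than $n$ zeros. For a given $\xi$, the piece crosses one of the two ascending rays from $\xi$ within distance $2L$. This confines $a_j$ to a set of flat area at most $4L$. These critical points therefore account for a set of $z$ of flat area at most $8L^2d/n$. Choose $n$ so that this is at most $\varepsilon d/2$.

For each remaining $z$, one of the points $b=b_j,b_{j+1}$ lies in a component of $\{|P|<e|P(b)|\}$ containing at most $n$ zeros. Let $\chi$ be a Riemann map onto this component with $\chi(0)=b$. Then $P\circ\chi/(eP(b))$ is a Blaschke product of degree at most $n$ with value $1/e$ at $0$. It has a zero of modulus at most $e^{-1/n}$, and Schwarz's lemma gives $|\chi'(0)|\le e|u(b)|$. By Koebe's growth theorem, $P$ has a zero within $C(n)|u(b)|$ of $b$. Now use (3). $\square$

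### 2.3. Distortion along Orbits

Let $\Lambda$ be a compact subset of $\{\operatorname{Re}w>0\}$, let $h,\beta\in(0,1]$, and put $\eta(z)=h/(\beta\rho(z))$. Let $\Omega\subset X$ be a Borel set and $R$ a rational map. Assume that

$$R(z)=\varphi_z(-v(z))\qquad(z\in\Omega),\tag{4}$$

where $v$ is holomorphic, with values in $h\Lambda$, on the union of the flat discs of radius $\beta\rho(z)$ around the points $z\in\Omega$. For an orbit $z_n=R^n(z_0)$, write $J_n=|(R^n)'(z_0)u(z_0)/u(z_n)|$ for the derivative in the flat metric.

**Lemma 5.** *There is $\eta_0=\eta_0(\Lambda)\in(0,1)$ such that the following hold if $\eta\le\eta_0$ on $\Omega$.*

*(a) $R$ is injective on $\Omega$. If $z_0,\dots,z_{n-1}\in\Omega$, then $|\log J_n|\le C+C\sum_{j<n}\eta(z_j)^3$, where $C=C(\Lambda)$.*

*(b) Let $P\in\mathcal P$, and let $z_0$ be uniformly distributed in $1+a<|z|<2-a$, where $0<a\le1/3$. Let $\nu\le\infty$ be the first $n$ for which $z_n\notin\Omega$ or $\sum_{j<n}\eta(z_j)^3>1$. Then, for Borel sets $Y\subset X$,*

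$$\mathbb E\,\#\{n\le\nu:z_n\in Y\}\le\frac{C_0\,\mu(Y)}{hd},\qquad C_0=C_0(\Lambda,a).\tag{5}$$

*If $\rho\ge r$ on $\Omega$, then*

$$\mathbb P\Big(\sum_{j<\nu}\eta(z_j)^3>1\Big)\le\frac{4\pi C_0h^2}{\beta^3r}.\tag{6}$$

**Proof.** In the chart $\varphi_z$, with $z\in\Omega$, the map is $g(w)=w-v(w)$. On $U(0,\beta\rho(z)/2)$, Cauchy's estimates give $v'=O(\eta)$, $hv''=O(\eta^2)$ and $h^2v'''=O(\eta^3)$.

If $R(z')=R(z)$ with $z'\in\Omega$, then $z'=\varphi_z(w)$ with $w=v(w)-v(0)=O(h)$. For small $\eta_0$ this forces $w=0$.

Put $\theta=e^{-v'/2}/v$, the derivative of the usual approximate Fatou coordinate. It does not depend on the chart, since charts differ by translations. At $w=0$, Taylor's formula gives

$$v\circ g=v\big(1-v'+\tfrac12vv''+O(\eta^3)\big),\qquad v'\circ g=v'-vv''+O(\eta^3).$$

Hence $(\theta\circ g)g'/\theta=1+O(\eta^3)$. Multiply along the orbit, and note that $h|\theta|$ is bounded above and below. This proves (a).

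For $1<|z|<2$ we have $\operatorname{Re}(zP'/P)\ge d/2$, so

$$|u(z)|\le4/d.\tag{7}$$

Thus the law of $z_0$ is at most $Cd^{-2}\mu$. By (a), $J_n\ge c$ for $n\le\nu$.

All starting points that reach a given point by time $\nu$ lie on a single backward orbit in $\Omega$. Along it, $\log|P|$ increases by at least $ch$ at each step. On the annulus, $\log|P|$ varies by at most $d\log(3/a)$. So there are at most $Cd/h$ such starting points, and a change of variables gives (5). Finally, (6) follows from (5), Lemma 1(c) and Markov's inequality. $\square$

## 3. Basins of Attraction

A *rational method* is a fixed finite list of instructions, starting from $x$ and finitely many constants. Each instruction performs an arithmetic operation, or evaluates $f$ or one of its derivatives at a number already computed. The output is $R_f(x)$. The method is *regular* at $(f,x)$ if no division by zero occurs. For entire $f$, regularity is an open condition on $(f,x)$, and the output is continuous where it holds.

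We assume *affine covariance*: for nonconstant affine $A$ and $c\ne0$,

$$R_{cf\circ A}=A^{-1}\circ R_f\circ A,$$

with regularity preserved. If the method is regular at $(z^m,1)$ and $(e^z,0)$, it follows that

$$R_{z^m}(x)=\lambda_mx,\qquad R_{\exp}(x)=x-\tau.$$

**Definition 1.** An affinely covariant rational method is *admissible* if it is regular at all these pairs and

$$|\lambda_1|<1,\qquad0<|\lambda_m|<1\quad(m\ge2),\qquad\operatorname{Re}\tau>0.\tag{8}$$

In that case $R_P$ is a rational map. By covariance and continuity, a zero of $P$ of multiplicity $m$ is an attracting fixed point with multiplier $\lambda_m$. For $B\ge1$ and $\gamma>0$, put

$$E(P;B,\gamma)=\{z:|P(R_P^n(z))|\le Be^{-\gamma n}|P(z)|\text{ for all }n\ge0\}.$$

Every point of this set converges to a zero. If also $P\in\mathcal P$ and $|z|<2$, then factoring $P$ gives

$$\operatorname{dist}(R_P^n(z),P^{-1}(0))\le3Be^{-\gamma n/d}.\tag{9}$$

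### 3.1. Basins of Admissible Methods

Fix an admissible method. The plan is to follow a typical orbit until it first comes near a critical point. A zero is then visible at the scale of the step. We measure this visibility by a hyperbolic density and carry it back to the starting point.

**Lemma 6.** *There are $\rho_0\ge1$ and a compact set $\Lambda\subset\{\operatorname{Re}w>0\}$ with the following properties for every $P$. The set $F=\{\rho>\rho_0,\ |u'|<3/4\}$ is a union of components of $\{\rho>\rho_0\}$. On $F$ we have $R_P(z)=\varphi_z(-v(z))$, with $v:F\to\Lambda$ holomorphic. The method is regular at $(f,0)$ whenever $f$ is a limit of functions $P_z$ with $z\in F$.*

**Proof.** Put $\tau_m=-m\operatorname{Log}\lambda_m$ for $2\le m<\infty$, and $\tau_\infty=\tau$. Since $m(\lambda_m-1)=R_{e_m}(0)\to-\tau$, we have $\tau_m\to\tau$. By (8), these numbers form a compact subset of the right half-plane. Let $\Lambda$ be a small closed neighborhood of it.

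By Lemma 2, for large $\rho_0$ the function $P_z$ is close to some $e_m$, and $u'(z)=1-P_z''(0)$ is close to $1/m$. This proves the first and last assertions.

For $z\in F$, take $m\in\{2,\dots,\infty\}$ with $1/m$ nearest to $u'(z)$. The limit chart in Lemma 2 maps $-\tau_m$ to $R_{e_m}(0)$. Hence $R_{P_z}(0)=\psi_z(-v)$ for some $v$ close to $\tau_m$. Nearby points $z$ give values of $v$ differing by less than $1$, and $e^{-v}=P(R_P(z))/P(z)$. So $v$ is holomorphic. $\square$

Put $M=\max_\Lambda|w|$. Fix $\gamma>0$ with $2\gamma\le\min_\Lambda\operatorname{Re}w$ and $|\lambda_1|\le e^{-2\gamma}$, and write $E_B(P)=E(P;B,\gamma)$.

We use Lemma 5 with $h=1$, $\beta=1/2$, $a=1/3$ and $\Omega=F\cap\{\rho\ge\rho_1\}$. Here $\rho_1>2(\rho_0+M)$ is fixed so large that the lemma applies and the right side of (6) is at most $1/10$. Note that

$$z\in F,\quad R_P(z)\in E_B(P)\quad\Longrightarrow\quad z\in E_B(P).\tag{10}$$

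To avoid repeated extraction of subsequences, all limits in $k$ in this subsection are taken along a fixed free ultrafilter. Statements about large $k$ refer to a set in this ultrafilter.

Given polynomials $Q_k$, let $K=K[Q_k]$ be the set of $\zeta\in\mathbb C$ such that, for every neighborhood $G$ of $\zeta$,

$$\lim_k|G\cap E_B(Q_k)|>0\quad\text{for some }B.$$

The set $K$ is closed. For each $B$, the limiting area in any compact set disjoint from $K$ is zero. Hence an open set that meets $K$ meets it in positive area.

Let $\mathcal H[Q_k]$ be the hyperbolic density at $0$ of $\widehat{\mathbb C}\setminus\overline K$, with curvature $-1$. We set it equal to $0$ if $K=\emptyset$ and to $\infty$ if $0\in K$.

We shall use the following **pull-back principle**. Suppose that holomorphic maps $g_k$ tend to a nonconstant map $g$ on a domain. Suppose that, on each compact subset, $g_k(\zeta)\in E_B(Q_k^*)$ implies $\zeta\in E_{B'}(Q_k)$, with $B'$ independent of $k$. Then

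$$g^{-1}(K[Q_k^*])\subset K[Q_k].$$

Indeed, the images of a small disc cover a fixed neighborhood of the image of its center, and the derivatives are bounded. The same argument applies in convergent local coordinates.

**Lemma 7.** *Suppose that $Q_k\to f$, where $f$ is entire and nonconstant. Suppose that the method is regular at some $(f,\zeta)$, that $R_f$ is nonconstant, and that $K\ne\emptyset$. Then $R_f$ extends to a holomorphic self-map of $\widehat{\mathbb C}\setminus\overline K$.*

**Proof.** By induction on the instructions, the method is regular outside a closed countable set $\Sigma$. Indeed, the complement of such a set is connected, so each divisor has isolated zeros in it. Add the zeros of $f$ and $\infty$ to $\Sigma$. Off $\Sigma$, the ratios $Q_k\circ R_{Q_k}/Q_k$ are locally bounded. By the pull-back principle, $R_f$ omits $K$ outside $K\cup\Sigma$.

Consider the points of $\widehat{\mathbb C}\setminus\overline K$ to which $R_f$ extends meromorphically. The extension omits $\overline K$, since it is an open map and every open set meeting $K$ contains uncountably many points of $K$. The remaining points form a relatively closed countable set. By Picard's theorem this set has no isolated point, so it is empty. $\square$

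The next lemma is a multipoint counterpart of Friedman's theorem for fixed degree [7].

**Lemma 8.** *If $Q_k\to f$, where $f$ is entire and nonconstant, then every zero of $f$ belongs to $K$.*

**Proof.** We use induction on the multiplicity $m$. After convergent translations, we may assume that the zero is $0$ and that $Q_k(0)=0$. Let $r_k$ be the largest modulus of the $m$ zeros of $Q_k$ that tend to $0$. For large $L$ and

$$Lr_k<|\zeta|<1/L,\tag{11}$$

the function $s\mapsto Q_k(s\zeta)/Q_k(\zeta)$ is uniformly close to $s^m$. Hence $R_{Q_k}(\zeta)/\zeta$ is close to $\lambda_m$, and the ratio of successive residuals is close to $\lambda_m^m$. If $r_k=0$, it follows that $U(0,1/L)\subset E_1(Q_k)$. This covers the case $m=1$.

Otherwise, suitable multiples of $Q_k(r_k\zeta)$ tend to a polynomial $q$ of degree $m$ with at least two distinct zeros. By induction, the set $K_q$ of this rescaled sequence is nonempty. It is also unbounded. If it were bounded, Lemma 7 would make the iterates of $R_q$ normal at $\infty$, which is a fixed point with multiplier $1/\lambda_m$.

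Choose a small disc $\Delta\subset\{|\zeta|>L^2\}$ meeting $K_q$. For some $B$, the flat area of $r_k\Delta\cap E_B(Q_k)$ is bounded below. Follow each point of this set backwards, taking the preimage near $\zeta/\lambda_m$ given by Rouché's theorem. Stop on first entering

$$A_L=\{|\lambda_m|L^{-2}/4<|\zeta|<L^{-2}\}.$$

For small $\Delta$ this assignment is injective, since no point of $r_k\Delta$ is on such a backward orbit of another.

On (11) the flat metric is close to $m|d\zeta/\zeta|$. So $\rho$ is at least the logarithmic distance to the boundary of (11). The backward orbits therefore lie in $\Omega$. Their moduli grow geometrically, so $\sum\rho^{-3}$ is uniformly bounded along them.

By Lemma 5(a) and (10), $|A_L\cap E_B(Q_k)|$ is bounded below. Thus $K$ meets $\overline{A_L}$. Since $L$ is arbitrarily large, $0\in K$. $\square$

The essential point in the next estimate is that the exponent exceeds one.

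**Lemma 9.** *For each $a>0$ there are $s>1$, $C_a$ and $D_a$ with the following property. Let $D\ge D_a$. For each $k$, let $z_0,\dots,z_n$ be an orbit of $R_{P_k}$ in $\Omega$, whose length may depend on $k$, with $\rho(z_j)\ge D$ and $\sum\rho(z_j)^{-3}\le1$. Put*

$$\mathcal H=\mathcal H[(P_k)_{z_0}],\qquad\mathcal H_*=\mathcal H[(P_k)_{z_n}],\qquad J=\lim_kJ_n.$$

*If $J\mathcal H_*\ge a$, then $\mathcal H\ge J\mathcal H_*\exp(-C_aD^{-s})$.*

**Proof.** Let $K$ and $K_*$ be the two limit sets. Constants without the index $a$ depend only on the method.

*Step 1: transport.* The orbit of $\varphi_{z_0}(w)$ is $\varphi_{z_j}(w_j)$, where $w_0=w$ and

$$w_{j+1}=w_j-v(\varphi_{z_j}(w_j))+v(z_j).$$

As long as $|w_j|\le D/2$, these points lie in $\Omega$ and satisfy $\rho\ge\rho(z_j)/2$. Lemma 5(a) then bounds $|dw_{j+1}/dw|$ above and below. By induction on $j$, there is $c_1\in(0,1/2)$ such that this holds throughout when $|w|<c_1D$.

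On $U(0,c_1D)$, let $\psi$ be the limit of $\psi_{z_0}$ and let $\chi$ be the limit of $w\mapsto\psi_{z_n}(w_n)$. Both are locally injective, and $|\chi'(0)|=J$. By (10) and the pull-back principle,

$$\chi^{-1}(K_*)\subset\widetilde K:=\psi^{-1}(K).$$

Since $J\mathcal H_*\ge a$, Schwarz's lemma shows that $\widetilde K$ meets $U(0,3/a)$. If $0\in\widetilde K$, there is nothing to prove.

Otherwise, let $\sigma$ and $\sigma_*$ be the hyperbolic densities of the complements of $\overline K$ and $\overline{K_*}$, pulled back by $\psi$ and $\chi$. Off $\widetilde K$, put $q=\log(\sigma_*/\sigma)$. Then

$$q(0)=\log(J\mathcal H_*/\mathcal H),\qquad\Delta q=\sigma^2(e^{2q}-1)\ge2\sigma^2q.\tag{12}$$

*Step 2: a lower bound for $\sigma$.* Write $v$ also for the limit of $v\circ\varphi_{z_0}$, so that $|v'|\le C/D$. The ratio of successive residuals on $F$ is bounded above and below. Hence, within $U(0,c_1D)$, the set $\widetilde K$ is invariant under $g(w)=w-v(w)$ and its inverse. Each step changes the real part by an amount between $\gamma$ and $M$.

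Put $\ell=1+\operatorname{dist}(w,\widetilde K)$. We claim that, for a small constant $c_2$,

$$\sigma(w)\ge c/\ell\quad\text{if }|w|+\ell\le c_2D.\tag{13}$$

By Hurwitz's theorem, $\psi$ satisfies Lemma 1(a) for some $m$. Move the point of $\widetilde K$ nearest to $w$ by $g^{\pm1}$ until its real part is within $M$ of $\operatorname{Re}w$, and then by periods. This shows that $\ell\le1+M+\pi m$. Thus $\psi$ is injective on discs of radius $c\ell$. It also separates points with different real parts.

The nearest point, together with its images under $g^{\lceil\ell\rceil}$ and $g^{2\lceil\ell\rceil}$, gives three points of $\widetilde K$ within $C\ell$ of $w$. Their real parts differ by at least $\gamma\ell$. By the theorems of Koebe and Hurwitz, the maps

$$\xi\mapsto\frac{\psi(w+\ell\xi)-\psi(w)}{\ell\psi'(w)},\qquad|\xi|<2C,$$

lie in a compact family whose members separate points with different real parts. The three normalized images are therefore bounded and uniformly separated. Comparison with the sphere punctured at these images proves (13).

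Now use the coordinate $\omega=x+iy=\int_0^wdw/v$. It is bi-Lipschitz, because $1/v$ is bounded and $\operatorname{Re}(1/v)\ge c$. Moreover, $\omega\circ g=\omega-1+O(1/D)$.

Let $L=c_3D$ with $c_3$ small, and let $S_j=\{|x|,|y|\le jL\}$ for $j=1,2$. The two-sided $g$-orbit of a point of $\widetilde K\cap U(0,3/a)$ passes within $C_a$ of every point of $[-2L,2L]$. So, with densities now written in the coordinate $\omega$, (13) gives

$$\sigma\ge\frac{c_a}{\sqrt{1+y^2}}\quad\text{on }S_2\setminus\widetilde K,\qquad0<c_a\le1.\tag{14}$$

The relations (12) also hold in this coordinate.

*Step 3: an upper bound for $q$.* For $\omega\in S_1\setminus\widetilde K$, let $t$ be its $\sigma$-distance from $\partial S_2$. Geodesic rays of length less than $t$ from $\psi(\omega)$ lift through the local isometry $\psi$ to $S_2\setminus\widetilde K$. These lifts define a holomorphic map on a hyperbolic disc of radius $t$ in the universal cover. Compose it with $\chi$ and apply Schwarz's lemma. We get

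$$q(\omega)\le\log\coth(t/2).$$

By (14), $t\ge c_a/3$. Hence $q\le q_0$ on $S_1\setminus\widetilde K$, where $q_0>0$ depends only on $a$ and the method.

If $\omega$ tends to $\omega_0\in\widetilde K\cap S_1$, then $t\to\infty$. This follows by comparison with the sphere punctured at $\psi(\omega_0)$ and two other points of $K$. Thus $\limsup q\le0$ at such points.

*Step 4: a barrier.* Choose $s\in(1,2)$ and $A>0$ with $2(s-1)+2/A\le c_a^2$. Put

$$b(y)=\big(A+\sqrt{1+y^2}\big)^s,\qquad\Psi=q_0\Big(\frac{4b(y)}{c_a^2L^s}+\frac{x^2}{L^2}\Big).$$

Differentiation gives $b''\le c_a^2b/(1+y^2)$. On $S_1$ we also have $b/(1+y^2)\ge L^{s-2}/2$. By (14), these imply $\Delta\Psi\le2\sigma^2\Psi$. Finally, $\Psi\ge q_0$ on $\partial S_1$.

If $q-\Psi$ were positive somewhere, Step 3 would give it a positive interior maximum off $\widetilde K$. This contradicts $\Delta(q-\Psi)\ge2\sigma^2(q-\Psi)$. Hence $q(0)\le\Psi(0)\le C_aD^{-s}$. $\square$

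**Theorem 1.** *For every admissible method there are $c,\gamma>0$ and $B\ge1$ such that*

$$|E(P;B,\gamma)\cap U(0,2)|\ge c$$

*for every $P\in\mathcal P$, whatever its degree.*

**Proof.** Suppose not. Then there are monic $P_k\in\mathcal P$, of degrees $d_k$, with

$$|E_k(P_k)\cap U(0,2)|\le1/k.\tag{15}$$

If $\lim d_k<\infty$, then $P_k$ tends to a polynomial in $\mathcal P$, and Lemma 8 contradicts (15). So $d_k\to\infty$.

Choose $z_0$ uniformly in $4/3<|z|<5/3$. By (7) and the Gauss–Lucas theorem, $\rho(z_0)\ge d_k/12$. Also $|u'(z_0)|=|u^2(P_k'/P_k)'|\le144/d_k$. Thus $z_0\in\Omega$ for large $k$. We claim that, for large $k$, the following hold together with positive probability.

1. We have $\nu<\infty$, $\sum_{j<\nu}\eta(z_j)^3\le1$ and $\rho(z_\nu)<\rho_1$.
2. The function $(P_k)_{z_\nu}$ has a zero in a fixed disc.
3. For each integer $j\ge1$, all $(P_k)_{z_n}$ with $n\le\nu$ and $\rho(z_n)\le j$ lie in a fixed compact family $\mathcal K_j$.
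4. For each integer $j\ge1$, at most $Cj^24^j$ times $n\le\nu$ satisfy $\rho(z_n)\le2^j$, and at most $Cj^22^j$ satisfy $|\rho(z_n)-2^j|\le M$.
5. With $A_k=\min\{k^{1/8},d_k/12\}$, we have $|E_k((P_k)_{z_0})\cap U(0,A_k)|\le k^{-1/2}$.

If $\nu=\infty$, then $z_0\in E_1(P_k)$, which has probability $o(1)$. By Lemma 6, an orbit can leave $\Omega$ only by entering $\{1\le\rho<\rho_1\}$. So (6) shows that property 1 fails with probability at most $1/10+o(1)$.

For property 2, apply (5) to the exceptional set of Lemma 4. For property 3, apply it to the exceptional sets of Lemma 3(b), with summable errors. For property 4, use (5), Lemma 1(c) and Markov's inequality. In each case we can make the additional failure probability at most $1/10$.

Finally, $1/(3d_k)\le|u(z_0)|\le4/d_k$. By Fubini's theorem and (15), the area in property 5 has mean at most $CA_k^2/k$. So property 5 fails with probability $o(1)$. This proves the claim.

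Fix such an orbit for each large $k$. For a sequence of times $n=(n_k)$ with $0\le n_k\le\nu$, put

$$\Phi(n)=\big(\lim_kJ_{n_k}\big)\,\mathcal H[(P_k)_{z_{n_k}}].$$

By Lemma 5(a), the first factor lies in a fixed interval $[1/C_1,C_1]$. Property 5 gives $\Phi(0)=0$. Properties 1–3 and Lemma 8 give $\Phi(\nu)>0$.

Suppose that $n_k<\nu$ and that $\rho(z_{n_k})$ is bounded. By property 3, $(P_k)_{z_{n_k}}$ has an entire limit $f$, and the method is regular at $(f,0)$. By Lemma 1(b), the normalizations at times $n$ and $n+1$ differ by affine maps with a nonconstant limit. Measured in these normalizations, the derivative of $R_f$ at $0$ has modulus $\lim J_{n_k+1}/J_{n_k}>0$. Lemma 7 and Schwarz's lemma give

$$\Phi(n)\ge\Phi(n+1).\tag{16}$$

If the limit set is empty, both sides are zero.

Put $a=\frac12\min\{1,\Phi(\nu)\}$, and take $s$ and $C_a$ from Lemma 9 for the value $a/C_1$. Let $D=2^j$. By property 4, the orbit has at most $1+Cj^22^j$ maximal runs on which $\rho\ge D$. It has only boundedly many other steps, so the pattern of runs and other steps is constant along the ultrafilter.

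Since $s>1$, we can choose $j$ so large that Lemma 9 applies and

$$(1+Cj^22^j)\,C_a2^{-js}\le\log2.$$

Go backwards from $\nu$ to $0$, using Lemma 9 on the runs and (16) on the other steps. The total loss is at most a factor of two, so the condition $\Phi\ge a$ holds at every stage. We obtain $\Phi(0)\ge a>0$, a contradiction. $\square$

### 3.2. Basins of a Stable Sixth Order Method

For $0<h<1$, $\kappa>0$ and an integer $N\ge3$, define

**Method-IV:**

$$\begin{cases}y_n=x_n-\frac23H'(x_n)^{-1}H(x_n),\\ z_n=x_n-\big[hI+S\big((1-h)I-\frac34T+\frac98T^2\big)\big]H'(x_n)^{-1}H(x_n),\\ x_{n+1}=z_n-S\big(I-\frac32T\big)H'(x_n)^{-1}H(z_n),\end{cases}$$

where $T=H'(x_n)^{-1}H'(y_n)-I$ and $S=(I+(T/\kappa)^N)^{-1}$.

It uses the same evaluations as Methods I–III. For a polynomial, $T$ is the number $t(z)=P_z'(-2/3)-1$. Where $|t|>\kappa$ and $N$ is large, the method is close to the relaxed Newton step $z-hu(z)$. The benefit of relaxation for a fixed polynomial is classical; see [16]. The difficulty here is that the switch $S$ has poles, and that $t$ can be small far from every zero.

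For $e_m$ with $2\le m\le\infty$, the value of $t$ is $t_m=(1-\frac2{3m})^{m-1}-1$, or its limit. The inequalities $-x/(1-x)\le\log(1-x)\le-x$ give

$$-\tfrac12<e^{-2/3}-1\le t_m\le e^{-1/3}-1<-\tfrac14.\tag{17}$$

**Lemma 10.** *Let $f$ be entire with $f(0)=f'(0)=1$, and put $y(\zeta)=\zeta-\frac23f(\zeta)/f'(\zeta)$. If $f'\circ y=f'$ near $0$, then $f(\zeta)=1+\zeta$.*

**Proof.** Suppose that $f'$ is nonconstant. The identity holds wherever $y$ is finite. A pole of $y$ would make $f'$ bounded near $\infty$, so $y$ is entire.

The identity $f'\circ y^n=f'$ shows that, on every bounded disc, the iterates of $y$ omit a nonempty open set. Hence they are normal on $\mathbb C$. An entire function that is not affine has a nonempty Julia set [17], so $y$ is affine. Then $f/f'=1+c\zeta$, and therefore $f=e_m$ with $2\le m\le\infty$. This contradicts (17). $\square$

**Theorem 2.**

*(a) Let $H$ be a $C^4$ map between Banach spaces near a solution $\delta$ of (1), with $H'(\delta)$ invertible. Then Method-IV converges locally with order at least six.*

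*(b) For every $\varepsilon>0$ there are $h,\kappa,N$ and $B$ such that Method-IV is admissible and*

$$\big|\{1<|z|<2\}\setminus E(P;B,h/2)\big|\le\varepsilon$$

*for every $P\in\mathcal P$, whatever its degree.*

**Proof.** (a) Put $e=\|x_n-\delta\|$, $u=H'(x_n)^{-1}H(x_n)$ and $A_j=H'(x_n)^{-1}H^{(j)}(x_n)$. Then

$$T=-\tfrac23A_2u+\tfrac29A_3u^2+O(e^3),\qquad S=I+O(e^3).$$

Both $x_n-z_n$ and $x_n-\delta$ equal

$$u+\tfrac12A_2(u,u)+\tfrac12A_2(u,A_2(u,u))-\tfrac16A_3(u,u,u)+O(e^4).$$

So $z_n-\delta=O(e^4)$. Also $S(I-\frac32T)H'(x_n)^{-1}H'(\delta)=I+O(e^2)$. Hence $x_{n+1}-\delta=O(e^6)$.

(b) Linear polynomials are solved in one step, so let $d\ge2$. We choose small parameters $a,r,s,\kappa,h$ in this order, and then take $N$ large.

Fix a small absolute constant $\varepsilon_0$. Call $z\in X$ *final* if $|P_z'-1|\le\varepsilon_0$ on $U(0,10)$. Then $|t(z)|\le\varepsilon_0$. By Lemma 2 and (17), there is an absolute constant $\rho_0\ge1$ such that every point with $\rho\ge\rho_0$ is final or has $|t|>1/4$. A connected subset of $\{\rho\ge\rho_0\}$ contains points of only one of these two kinds.

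*Step 1: obstacles.* Let $\mathcal N$ be a maximal $r/4$-separated set of nonfinal points with $2r\le\rho\le2\rho_0$. By Lemma 3(a), $\#\mathcal N\le C_2d$, where $C_2=C_2(r)$. For all but $d$ of its points, which we call good, $P_x$ lies in a compact family depending only on $r$.

No limit of these $P_x$ is linear, since the points are nonfinal. By Lemma 10 and Koebe's theorem, the functions $t\circ\varphi_x$ on $U(0,2r)$ lie in a compact family that does not contain the zero function. Hence each has at most $\ell=\ell(r)$ zeros in $|w|\le r$.

Choose $s<r/16$ with $C_2\ell s\le r$. By compactness there is $\kappa\in(0,1/8)$ such that $|t\circ\varphi_x|>2\kappa$ on $|w|\le r/2$, outside the discs of radius $s$ around those zeros.

The *obstacles* are:

- the set $\{\rho<2r\}$;
- the flat discs of radius $r/2$ around the points of $\mathcal N$ that are not good;
- the flat discs of radius $2s$ around the zeros just described.

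The radii of all these discs sum to at most $3rd$. Let $\Omega$ be the set of nonfinal points outside the obstacles, and put $\beta=s/(2\rho_0)$.

For $z\in\Omega$, we have $\rho>r$ and $|t|>2\kappa$ on the flat disc of radius $\beta\rho(z)$ around $z$. If $\rho(z)\le2\rho_0$, this follows from the construction. If $\rho(z)>2\rho_0$, it follows from the two kinds of points above.

*Step 2: reaching a final point.* As $N\to\infty$, the quantities $S$, $St$ and $St^2$ tend to zero uniformly on $|t|>2\kappa$. Where $\rho>r$, Koebe's theorem gives $U(0,r/4)\subset\psi_z(U(0,r))$, and $|P_z|\le e$ on this disc.

So, for small $h$ and then large $N$, (4) holds on $\{\rho>r,\ |t|>2\kappa\}$ with

$$v=-\operatorname{Log}P_z(R_{P_z}(0)),\qquad|v-h|\le h/2.$$

Thus Lemma 5 applies with $\Lambda=\{|w-1|\le1/2\}$. The same computation for the functions $e_m$, together with $\lambda_1=0$, proves admissibility.

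Take $z_0$ and $\nu$ as in Lemma 5(b). By (7) and Lemma 1(c), $z_0$ lies in an obstacle with probability at most $Cr$. An orbit that enters an obstacle from $\Omega$ lands in $\{2r-2h\le\rho<2r\}$, or within flat distance $2h$ of the boundary of one of the discs. These collars have total flat area at most $Crhd$.

By (5) and (6), the probability of stopping in an obstacle, or because the sum exceeds one, is at most

$$C(a)\Big(r+\frac{h^2}{\beta^3r}\Big).\tag{18}$$

In every other case, either $\nu=\infty$ or $z_\nu$ is final. Each step before $\nu$ multiplies $|P|$ by at most $e^{-h/2}$.

*Step 3: convergence from final points.* By Rouché's theorem, for final $z$ there is a simple zero $\alpha$ close to $z-u(z)$. For each such $\alpha$, let $b$ be the supremum of $|z-\alpha|$ over the corresponding final points. It is finite because $d\ge2$. The function

$$g(\xi)=\frac{P(\alpha+b\xi)}{bP'(\alpha)}$$

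belongs to the compact family $\mathcal G$ of holomorphic functions on $U(0,8)$ with $g(0)=0$, $g'(0)=1$ and $|g'-1|\le3\varepsilon_0$. The final points belonging to $\alpha$ lie in $|\xi|\le1$.

Let $R_0$ and $R_1$ be the iteration maps for $g$ obtained by setting $S=0$ and $S=1$. For small $\varepsilon_0$ and $|\xi|\le1$,

$$|t(\xi)|\le|\xi|,\qquad|R_0(\xi)|\le(1-h/2)|\xi|,\qquad|R_1(\xi)|\le|\xi|/4.$$

For large $N$, the actual map therefore at least halves $|\xi|$ on $U(0,\kappa/2)$. Choose $n_0$ with $(1-h/2)^{n_0}<\kappa/2$, and put $B=2^{n_0+2}$.

We claim that $|U(0,1)\setminus E(g;B,h/2)|\to0$ as $N\to\infty$, uniformly for the polynomials $g\in\mathcal G$. Take $g_k\to g$ in $\mathcal G$ and $N_k\to\infty$. For $g$, the set $\{|t|=\kappa\}$ has area zero and does not contain $0$. Every finite composition of $R_0$ and $R_1$ is nonconstant or identically zero. So almost every $\xi$ avoids this set under all such compositions.

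For such $\xi$, the first $n_0$ iterates converge to those obtained by using $R_0$ where $|t|>\kappa$ and $R_1$ where $|t|<\kappa$. For large $k$, they stay within modulus $|\xi|$ and end in $U(0,\kappa/2)$. Hence $\xi\in E(g_k;B,h/2)$. Dominated convergence proves the claim.

The exceptional points lie outside $U(0,\kappa/2)$, where the flat area density is at most $C\kappa^{-2}$. Summing over the zeros, the final points outside $E(P;B,h/2)$ have flat area $o(1)\,d$ as $N\to\infty$, uniformly in $P$. By (5), the orbit stops at one of them with probability $o(1)$.

Finally, the part of $1<|z|<2$ omitted in Lemma 5(b) has area $6\pi a$. Choose $a$ small, then $r$ and $h$ to make (18) small, and then $N$ large. $\square$

**Remark 1.**

(a) Condition (8) is nearly necessary. If $|\lambda_m|\ge1$, no nonzero point converges for $P=z^m$. If $\operatorname{Re}\tau<0$, then $|\lambda_m|>1$ for large $m$. Among covariant methods that are regular on these functions, only the cases $\operatorname{Re}\tau=0$ and $\lambda_m=0$ with $m\ge2$ are left undecided.

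(b) By scaling, Theorem 2 gives the same proportion of good points in every annulus $r<|z|<2r$ with $r\ge1$. It says nothing about starting points inside the unit disc.

(c) No admissible method satisfies Theorem 2(b) with $\varepsilon=0$. By scaling, almost every point of $|z|>1$ would then converge. The forward images of this neighborhood of the repelling fixed point $\infty$ are dense. The method would thus be generally convergent, contrary to [4].

(d) The proof of Theorem 2(b) is unchanged if the third step is omitted. The resulting method has order four, which is the largest order possible with three evaluations [18].

## 4. Examples

**Example 1.** Methods I–III are admissible. For $m=1$ we have $t=0$, $W=1$ and $\lambda_1=0$. For $m\ge2$, (17) gives $1/2<s<2/3$. Hence $1<6s-2<2$, and $W$ lies in $(1,11/6)$, $(1,7/4)$ and $(1,5/2)$, respectively. For Method-III and $m=2$, we have $W=3/2$. So $b=1-W/m\in(0,1)$ in all cases, and

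$$\lambda_m=b-\frac{6s-2}{m}\,b^m\in(0,1),\qquad\tau=W+(6s-2)e^{-W}>0.$$

Theorem 1 therefore applies. Some values are given in Table 1.

**Table 1.** Parameters for Example 1.

| | Method-I | Method-II | Method-III |
|---|---|---|---|
| $\lambda_2$ | 0.22272 | 0.228 | 0.2 |
| $\tau$ (rounded) | 2.120 | 2.070 | 2.538 |

**Example 2.** Jarratt's method consists of the first two steps of Method-III. It has $\lambda_m=b$ and $\tau=W$. For the methods of Newton, Halley and Chebyshev, the pairs $(\lambda_m,\tau)$ are

$$\Big(\frac{m-1}m,\ 1\Big),\qquad\Big(\frac{m-1}{m+1},\ 2\Big),\qquad\Big(\frac{(m-1)(2m-1)}{2m^2},\ \frac32\Big).$$

All four are admissible, so Theorem 1 and the error bound (9) hold for them.

**Example 3.** Add $-81t^3$ to the weight of Method-III. The computation in Theorem 2(a) shows that the order is still six. For $m=2$, however, $W=9/2$ and $\lambda_2=-5/2$. No nonzero point converges for $P=z^2$. High order alone therefore does not give the conclusion of Theorem 1.

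## 5. Conclusions

Apart from borderline cases, the behavior of a covariant rational method on $z^m$ and $e^z$, when it is regular there, decides whether its basins have a uniform lower bound over all polynomials with zeros in the unit disc. If the method is admissible, a random starting point in $|z|<2$ succeeds with probability bounded below independently of the degree, and reaches a fixed accuracy in $O(d)$ steps. Within the sixth order Jarratt-like scheme, rational weights can bring the probability of success in $1<|z|<2$ arbitrarily close to one. Explicit values of the constants, and analogous bounds for systems of equations, are not obtained here.
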